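# No-Regret Learning in Every Abstraction That Preserves Best Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Lanctot, Gibson, Burch, Zinkevich and Bowling (2012) proved that Counterfactual Regret Minimization (CFR), run on a well-formed imperfect recall abstraction, has vanishing average regret in the full game. Well-formedness requires a leaf-by-leaf isomorphism between merged information sets. We replace it with a necessary and sufficient condition. Abstract strategies can achieve vanishing average regret from every information set of the full game exactly when merged sets share a best action against every mixture of opponent profiles. In all such games we obtain average regret $4\Delta\sqrt{D/T}$, where $\Delta$ is the utility range and $D$ is the number of free parameters of an abstract strategy. This rate is optimal. The learner's memory is quadratic in the size of the abstraction, and it can be made linear for acyclic abstractions at the price of a larger game-dependent constant. CFR itself can fail in these games. For skew well-formed games with unscaled utilities and skew $\delta$, we also lower the limiting regret to the optimal value $\delta$, with no factor of size or depth.

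## 1 Introduction

Large sequential games are usually made smaller before they are learned. The designer merges information sets, often letting a player forget part of the past, and the learner uses one decision rule for each merged set. Performance is still judged in the original game. We ask which merges allow the learner to have low regret there.

CFR (Zinkevich et al., 2007) minimizes regret under perfect recall. Without perfect recall, even optimizing a single player's strategy is NP-hard (Koller and Megiddo, 1992). Lanctot et al. (2012) nevertheless bounded CFR's full-game regret for *well-formed* and *skew well-formed* abstractions. Their definitions match the leaves below merged sets and impose four conditions, on utilities, chance, the opponents' sequences and the player's own future. They asked whether the conditions on chance and on the opponents could be weakened.

The closest later work is that of Kroer and Sandholm (2016). They allow errors in chance probabilities and obtain an error term linear in the depth of the game, but they retain the matching of leaves. Their subsequent framework (Kroer and Sandholm, 2018) decomposes the abstraction error of a given profile. Other methods refine the abstraction during the computation (Čermák et al., 2020) or build a representation that may be exponentially larger (Gimbert et al., 2025; Carminati et al., 2026). Recent accounts still give skew well-formed games and their variants as the setting of CFR's guarantees (Tewolde et al., 2026).

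This paper removes the matching and all four conditions. We require only that merged sets agree on a best action, and we call such games *unanimous*. Our main step shows that this ordinal requirement forces linear structure: the abstract counterfactual regrets of one fixed strategy determine the player's best responses. This gives a learner with optimal regret in every unanimous game, and a converse shows that the class cannot be enlarged. We also determine the worst-case limiting regret in skew well-formed games.

## 2 Background

Let $\Gamma$ be a finite extensive-form game with terminal histories $Z$ and positive chance probabilities. As in Lanctot et al. (2012), no play visits an information set twice. Let $\breve\Gamma$ be a **perfect recall refinement** of $\Gamma$, that is, the same game with finer information partitions that have perfect recall. All players choose strategies of $\Gamma$, while regret is measured against strategies of $\breve\Gamma$.

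Fix a player $i$, with utility $u$ of range $\Delta$ and information sets $\mathcal I$ in $\Gamma$. Let $\breve{\mathcal P}(I)$ be the collection of sets of $\breve\Gamma$ contained in $I\in\mathcal I$. Let $d$ be the largest number of decisions she makes in one play, and put

$$|\mathcal A_i|=\sum_{I\in\mathcal I}|A(I)|,\qquad D=\sum_{I\in\mathcal I}\big(|A(I)|-1\big).$$

The size of the abstraction is $|\mathcal A|=\sum_j|\mathcal A_j|$. The sequences of information set, action pairs of $\Gamma$ along $z$ are $X_i(z)$ for player $i$ and $X_{-i}(z)$ for her opponents.

An opponent profile $\sigma$ has the **reach vector** $y\in\mathbb R^Z$ given by

$$y(z)=\pi_c(z)\prod_{(J,b)\in X_{-i}(z)}\sigma(J,b),$$

where $\pi_c$ is chance's contribution. Let $\mathcal Y$ be the set of reach vectors. Since no set is visited twice, each is a convex combination of reach vectors of pure profiles.

A **position** $n$ is either the root or an information set of player $i$ in $\breve\Gamma$. Let $Z_n$ be the terminal histories through $n$, and let $z[n]$ be the prefix of $z$ in $n$. The **counterfactual value** of her strategy $s$ is

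$$v_s(n,y)=\sum_{z\in Z_n}u(z)\,\pi_i^s(z[n],z)\,y(z),$$

where $\pi_i^s(z[n],z)$ is the product of her action probabilities from $z[n]$ to $z$. This is linear in $y$. For $y\in\mathcal Y$, the weights on $u$ sum to the probability $\pi_{-i}(n)\le1$ that the others play to reach $n$. Hence

$$|v_s(n,y)-v_{s'}(n,y)|\le\Delta\,\pi_{-i}(n)\le\Delta. \tag{1}$$

Write $v_s(\breve I,a,y)$ for the value when $a$ is forced at $\breve I$. By perfect recall,

$$v_s(\breve I,a,y)=\sum_z u(z)y(z)+\sum_{\breve J}v_s(\breve J,y), \tag{2}$$

where $z$ ranges over plays in which her last move is $(\breve I,a)$, and $\breve J$ over her next information sets. Let $V(n,y)$ and $V(\breve I,a,y)$ be the maxima of these values over strategies of $\breve\Gamma$. We call $s$ **optimal at $y$** if $v_s(n,y)=V(n,y)$ at every position.

On iteration $t$ the learner chooses $s^t$ and then sees the opponents' profile, with reach vector $y^t$. The opponents may adapt to the past, but do not see the learner's current random draw. The **regret from $n$** is

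$$\breve R^T(n)=V\Big(n,\sum_{t=1}^Ty^t\Big)-\sum_{t=1}^Tv_{s^t}(n,y^t).$$

At the root this is the usual full-game regret $\breve R^T$.

The horizon $T$ is known, and arithmetic and sampling are exact. As for CFR, memory excludes the read-only game description and traversal stacks. Polynomial time means polynomial in the size of the game tree.

## 3 Example: Two Questions

The following zero-sum game, **Two Questions (TQ)**, will illustrate our results. Player 1 privately chooses $L$ or $R$. Player 2 then chooses a pair consisting of a question $j\in\{1,2\}$ and an answer $b\in\{\pm1\}$, and only the question is revealed. Finally, player 1 submits guesses $(a_1,a_2)\in\{\pm1\}^2$. She receives

$$3+a_1b\,\mathbf 1[j=1]\ \text{ after }L,\qquad a_2b\,\mathbf 1[j=2]\ \text{ after }R.$$

In the abstraction **TQ-IR**, she forgets both her first move and the question before guessing. Four information sets become one.

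## 4 Counterfactual Regret Minimization

The **counterfactual regrets** of $s$ in the full and abstract games are

$$r_s(\breve I,a,y)=v_s(\breve I,a,y)-v_s(\breve I,y),\qquad r_s(I,a,y)=\sum_{\breve I\in\breve{\mathcal P}(I)}r_s(\breve I,a,y).$$

Expanding (2) gives the decomposition that underlies the analysis of Zinkevich et al. (2007). For a pure strategy $x$ of $\breve\Gamma$,

$$v_x(n,y)-v_s(n,y)=\sum_{\breve I}r_s(\breve I,x(\breve I),y), \tag{3}$$

where the sum is over the sets at or below $n$ that $x$ plays to reach from $n$. In particular, $s$ is optimal at $y$ if and only if every $r_s(\breve I,a,y)$ is nonpositive.

CFR runs regret matching (Hart and Mas-Colell, 2000) at each $I$ on the regrets $r^t(a)=r_{s^t}(I,a,y^t)$. It plays in proportion to positive cumulative regret, and uniformly if there is none. Regret matching guarantees

$$\max_a\sum_tr^t(a)\le\Big(\sum_t\sum_ar^t(a)^2\Big)^{1/2}. \tag{4}$$

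**Definition 1** (Lanctot et al., 2012). $\Gamma$ is **skew well-formed** for player $i$ with respect to $\breve\Gamma$ if, for every $I\in\mathcal I$ and $\breve I,\breve I'\in\breve{\mathcal P}(I)$, there are a bijection $\phi:Z_{\breve I}\to Z_{\breve I'}$ and constants $k_{\breve I,\breve I'},\ell_{\breve I,\breve I'},\delta_{\breve I,\breve I'}\ge0$ such that every $z\in Z_{\breve I}$ satisfies:

- (i) $|u(z)-k_{\breve I,\breve I'}u(\phi(z))|\le\delta_{\breve I,\breve I'}$;
- (ii) $\pi_c(z)=\ell_{\breve I,\breve I'}\pi_c(\phi(z))$;
- (iii) $X_{-i}(z)=X_{-i}(\phi(z))$;
- (iv) $X_i(z)$ and $X_i(\phi(z))$ agree from $I$ onward.

It is **well-formed** if every $\delta_{\breve I,\breve I'}$ is zero.

Their main result is that CFR then satisfies

$$\frac{\breve R^T}{T}\le\frac{\Delta K\sqrt{A_{\max}}}{\sqrt T}+\sum_{I\in\mathcal I}|\breve{\mathcal P}(I)|\,\delta_I. \tag{5}$$

Here $A_{\max}=\max_I|A(I)|$, $K=\sum_I\max k_{\breve I,\breve I'}\ell_{\breve I,\breve I'}$ and $\delta_I=\max\delta_{\breve I,\breve I'}\ell_{\breve I,\breve I'}$, with the last two maxima taken over pairs in $\breve{\mathcal P}(I)$. With the natural constants $k=\ell=1$ for a set paired with itself, $K\ge|\mathcal I|$.

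## 5 Learning with Imperfect Recall

We first extend the well-formed case of (5) to the largest possible class. We then improve its skew term.

### 5.1 Unanimous Games

**Definition 2.** $\Gamma$ is **unanimous** for player $i$ with respect to $\breve\Gamma$ if, for every $y\in\operatorname{conv}\mathcal Y$ and $I\in\mathcal I$, some $a\in A(I)$ satisfies

$$V(\breve I,a,y)=V(\breve I,y)\quad\text{for all }\breve I\in\breve{\mathcal P}(I).$$

This is the analogue of $\pi^*$-irrelevance in Markov decision processes (Li et al., 2006), imposed for every mixture of opponents. The merged sets may have subtrees of different shapes and may follow different opponent actions. They may also rank the inferior actions differently.

In TQ-IR, let $\eta_j=\Pr(j,+1)-\Pr(j,-1)$. Guesses with $a_j\eta_j=|\eta_j|$ for both $j$ are best at all four merged sets, so the game is unanimous. Sets with different questions violate (iii), so it is not skew well-formed with respect to TQ for any choice of constants.

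Call $\Gamma$ **acyclic** if $\mathcal I$ can be ordered so that every play visits its sets in increasing order.

**Proposition 1.** *Every well-formed game is acyclic and unanimous.*

**Theorem 1.** *If $\Gamma$ is unanimous with respect to $\breve\Gamma$, then a randomized learner that plays pure strategies of $\Gamma$ guarantees*

$$\frac{\mathbb E\,\breve R^T(n)}{T}\le4\Delta\sqrt{\frac DT}\qquad\text{at every position }n.$$

*It stores $O(D|\mathcal A|)$ numbers and, after a one-time setup, takes polynomial time per iteration.*

*If $\Gamma$ is not unanimous, then there are $\gamma>0$ and an i.i.d. sequence of opponent profiles such that every learner using strategies of $\Gamma$ has $\max_n\mathbb E\,\breve R^T(n)\ge\gamma T$ for all $T$.*

**Proof sketch.** Move $y$ until the optimal strategy changes. At that boundary, the regrets for a newly chosen action at merged sets vanish on the same hyperplane and have the same sign beside it. They cannot cancel, so their sum detects the hyperplane. It follows that the span of the abstract regrets, viewed as linear functions of $y$, is the same on both sides. This one space of dimension at most $D$ therefore contains all value differences between the relevant best responses. We follow a perturbed leader in that space. Appendix A gives the full proof. ∎

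Since $D\le|\mathcal I|A_{\max}$, the theorem replaces $K$ in (5) by $4\sqrt{|\mathcal I|}$ while enlarging the class. Its setup uses exhaustive search. The next result avoids this and also recovers the memory bound of CFR. Let

$$\kappa=\sum_{z\in Z}\ \prod_{(J,b)\in X_{-i}(z)}|A(J)|.$$

In a tree of height $h$ and branching factor at most $B$, we have $\log\kappa\le2h\log B$.

**Theorem 2.** *Let $\Gamma$ be unanimous with respect to $\breve\Gamma$. Each of the following bounds on $\max_n\mathbb E\,\breve R^T(n)/T$ is attained with pure strategies of $\Gamma$, using polynomial time for the setup and for each iteration:*

- *(a) $5\Delta\sqrt{D\log_2(8\kappa)/T}$, with memory $O(D|\mathcal A|\log(8\kappa))$;*
- *(b) $6\Delta\sqrt{\kappa D/T}$, with memory $O(|\mathcal A|)$, if $\Gamma$ is acyclic.*

### 5.2 Skew Well-formed Games

A skew well-formed game need not be unanimous, so some regret may persist. Let $\delta$ be the largest of the constants $\delta_{\breve I,\breve I'}$.

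**Theorem 3.** *If $\Gamma$ is skew well-formed with respect to $\breve\Gamma$, then a deterministic variant of CFR, with memory $O(|\mathcal A|)$ and polynomial time per iteration, guarantees*

$$\frac{\breve R^T}{T}\le(\Delta+2\delta)\sqrt{\frac{d\,|\mathcal A_i|}{T}}+2d\delta. \tag{6}$$

*If every $k_{\breve I,\breve I'}$ equals 1, another such variant guarantees*

$$\frac{\breve R^T}{T}\le\Delta\sqrt{\frac{d\,|\mathcal A_i|}{T}}+\delta. \tag{7}$$

The proof is in Appendix B. For (7), we construct an exactly well-formed game whose expected utilities are within $\delta/2$ of the true ones. Neither variant needs to know the bijections.

**Remarks.** The term $2d\delta$ in (6) is what the bound of Kroer and Sandholm (2016) gives for a uniform reward error. Their result also covers nonuniform errors and chance errors, which Theorem 3 does not. Bound (7) removes the factor of depth. Paying only once for altered payoffs is familiar from perfect recall abstraction (Kroer and Sandholm, 2014). The point here is that one small alteration repairs all the imperfect recall merges together. The first terms use reach-weighted estimates in the manner of Lanctot et al. (2009) and Burch (2017), and $\sqrt{d|\mathcal A_i|}\le|\mathcal I|\sqrt{A_{\max}}$ always holds.

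## 6 Lower Bounds

The rate in Theorem 1 and the limit in (6) are optimal up to constants. The limit in (7) is optimal including its constant.

**Theorem 4.** *The following hold for every learner using strategies of $\Gamma$.*

- *(a) For $1\le D\le T$, some unanimous game forces $\mathbb E\breve R^T/T\ge\frac15\Delta\sqrt{D/T}$.*
- *(b) For every $q\ge2$, some skew well-formed game with all $k_{\breve I,\breve I'}=1$ forces $\breve R^T/T\ge(1-1/q)\delta$.*
- *(c) For $0<\delta<1/d$, some skew well-formed game with utilities in $[0,1]$ forces $\breve R^T/T\ge\frac38d\delta$.*

**Proof.** (a) We use the standard random-sign argument. The opponent publicly picks one of $D$ questions and secretly picks a sign $b$. The player guesses a sign $a$ and receives $ab$. Take $\Gamma=\breve\Gamma$. If the opponent cycles through the questions with independent fair signs, the learner earns zero in expectation. Each question occurs $q\ge T/(2D)$ times. A sum of $q$ signs has second moment $q$ and fourth moment at most $3q^2$, so by Hölder's inequality its mean absolute value is at least $\sqrt{q/3}$. The expected regret is thus at least $\sqrt{DT/6}$, and $\Delta=2$.

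(b) Chance draws one of $q$ symbols uniformly. The player sees it in $\breve\Gamma$ but not in $\Gamma$, and receives $\delta$ for naming it and zero otherwise. Matching leaves with the same guess verifies Definition 1. Abstract strategies earn $\delta/q$, while the full game allows $\delta$.

(c) Repeat the game in (b) $d$ times with $q=2$, and pay $(1-\delta)^e$ for $e$ wrong guesses. In $\Gamma$ the player knows only the stage number. Match leaves that agree from the current guess onward. If the two merged sets follow $e_1$ and $e_2$ earlier errors, take $k=(1-\delta)^{e_1-e_2}$ and $\ell=1$. Only the current guess contributes to the difference in (i), which is at most $\delta$. The average regret is $1-(1-\delta/2)^d\ge d\delta/2-(d\delta)^2/8\ge3d\delta/8$. ∎

## 7 Discussion

Could CFR itself satisfy Theorem 1? The running example shows that it cannot.

**Proposition 2.** *In TQ-IR, some sequence of opponent strategies gives CFR $\liminf_T\breve R^T/T>10^{-3}$.*

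**Proof.** The value of $L$ is at least 2 and that of $R$ is at most 1, so CFR plays $L$ from the second iteration onward. Encode the opponent's move $(j,b)$ as $\eta=be_j\in\mathbb R^2$, and let $x$ be CFR's mean guess vector. Let $Y$ and $U$ be the running sums of $\eta$ and $-\langle x,\eta\rangle$.

At the merged set, action $a$ has counterfactual value $3+\langle a,\eta\rangle$ and cumulative regret $U+\langle a,Y\rangle$. Whenever $U>0$ and $\|Y\|_1\le U$, regret matching gives $x=Y/U$. The next iteration then increases $U^2+\|Y\|_2^2$ by $1+\langle x,\eta\rangle^2\in[1,2]$.

The moves $e_1,-e_1$ take the initial state to $U=1$, $Y=0$, and each repetition replaces $U$ by $U+1/U$. The opponent first makes $U$ large in this way. From a state $U=g$, $Y=0$, he then plays a *lap*: each of $e_1,e_2,-e_1,-e_2$ in turn, for $\lfloor g/4\rfloor$ iterations each.

Throughout a lap, $\|Y\|_1\le g/2$ and $\|Y\|_2^2\le g^2/8$. By induction $U\ge g\sqrt{7/8}$, since $U$ moves by at most 1 per iteration and so cannot change sign. Thus $U=\sqrt{g^2-\|Y\|_2^2}+O(1)$ during the lap. CFR's payoff in excess of 3 per iteration is the decrease in $U$ over the first and third legs, namely

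$$\frac g4\big(4-\sqrt{15}\big)+\frac g4\big(\sqrt{14}-\sqrt{15}\big)+O(1).$$

A fixed strategy choosing $L$ has excess zero over the lap. Each lap lasts $g+O(1)$ iterations and increases $g$ by $\Theta(1)$. Repeating laps therefore gives $\liminf\breve R^T/T\ge(2\sqrt{15}-4-\sqrt{14})/4>10^{-3}$. ∎

The converse in Theorem 1 concerns regret from all positions. This is the guarantee that the proof of (5) supplies in well-formed games, because that proof bounds every cumulative counterfactual regret and (3) then applies.

One might instead assume only that some abstract strategy is a best response at the root. The construction of Koller and Megiddo (1992) obstructs efficient learning under that assumption. Chance picks one of the $q$ clauses of a satisfiable formula. The player assigns its variables, knowing only the name of the current variable, and earns 1 if the clause is satisfied. The abstraction loses nothing at the root, yet any strategy with loss below $1/q$ can be rounded to a satisfying assignment. A polynomial-time learner with average regret $\operatorname{poly}(|Z|)/\sqrt T$ would therefore imply $\mathrm{RP}=\mathrm{NP}$.

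## 8 Conclusion

Agreement on a best action characterizes the abstractions in which regret can be minimized from every information set of the full game. The optimal worst-case rate in these games is $\Theta(\Delta\sqrt{D/T})$. In skew well-formed games, the worst-case limiting regret is $\delta$ without scaling and $\Theta(d\delta)$ with scaling, for $\delta<1/d$. Two questions remain open: whether one polynomial-time learner can combine the optimal rate with linear memory, and whether Theorem 1 has an efficient analogue for approximately unanimous games.

## Appendix A

This appendix proves Theorems 1 and 2. Except in the converse of Theorem 1, $\Gamma$ is unanimous.

Let $\mathcal C$ be the convex cone generated by $\mathcal Y$ and let $\mathcal E$ be its span. Interiors and linear functionals are taken in $\mathcal E$. For $y\in\mathcal C$, let $\mathrm{BR}(y)$ be the pure strategy of $\Gamma$ that chooses at each $I$ the first maximizer of $\sum_{\breve I\in\breve{\mathcal P}(I)}V(\breve I,a,y)$. By unanimity, this action maximizes every summand. By (2) and backward induction, $\mathrm{BR}(y)$ is optimal at $y$. Given the coordinates of $y$ on demand, a depth-first evaluation of the recursion computes it in polynomial time with $|\mathcal A_i|$ accumulators.

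Consider the finitely many nonzero functionals $r_s(\breve I,a,\cdot)$, where $s$ is a pure strategy of $\Gamma$. Their kernels cut $\operatorname{int}\mathcal C$ into open convex **chambers**. By (3), a pure strategy of $\Gamma$ that is optimal at one point of a chamber is optimal on its closure. These closures cover $\mathcal C$.

Draw each of the opponents' action distributions independently and uniformly from its simplex, and let $y^0$ be the resulting reach vector. Almost surely it is a positive combination of all pure reach vectors, and hence is interior. Each nonzero functional is a nonzero polynomial in the drawn probabilities, so almost surely $y^0$ lies in a chamber. Fix such a $y^0$ and put $s_0=\mathrm{BR}(y^0)$.

For a pure strategy $s$ of $\Gamma$, define

$$L_s=\operatorname{span}\{r_s(I,a,\cdot):I\in\mathcal I,\ a\in A(I)\}.$$

Since $r_s(I,s(I),\cdot)=0$, we have $\dim L_s\le D$. Let $S$ be the set of pure strategies of $\Gamma$ that are optimal at some point of $\operatorname{int}\mathcal C$.

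**Lemma A.** *For every $s\in S$ and every position $n$, the functional $v_s(n,\cdot)-v_{s_0}(n,\cdot)$ belongs to $L_{s_0}$.*

**Proof.** Two strategies that are optimal on the same chamber have values that agree on an open set. Their value functionals are then equal, and by (2) so are their regret functionals.

Next, let $s$ and $s'$ be optimal on adjacent chambers, meaning that the closures share a relatively open piece of a hyperplane $\{\omega=0\}$. Choose the sign of $\omega$ so that it is positive on the chamber of $s$. Both strategies are optimal on the shared piece, so

$$v_{s'}(n,\cdot)-v_s(n,\cdot)\in\mathbb R\omega\quad\text{for all }n. \tag{8}$$

By (2), every $r_{s'}(\breve I,a,\cdot)-r_s(\breve I,a,\cdot)$ also lies in $\mathbb R\omega$. Thus $L_s+\mathbb R\omega=L_{s'}+\mathbb R\omega$.

We claim that $L_s=L_{s'}$ and that this space contains the differences in (8). This is clear if they all vanish. Otherwise, choose a set $\breve I\subseteq I$ with a nonzero difference such that all sets below it have difference zero. Put $a=s'(I)$. By (2),

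$$r_s(\breve I,a,\cdot)=v_{s'}(\breve I,\cdot)-v_s(\breve I,\cdot)\ne0.$$

For every $\breve I'\in\breve{\mathcal P}(I)$ we have $r_{s'}(\breve I',a,\cdot)=0$, so $r_s(\breve I',a,\cdot)$ is a multiple of $\omega$. The coefficient is nonpositive, because $s$ is optimal on a chamber where $\omega>0$. At least one coefficient is nonzero. The sum $r_s(I,a,\cdot)$ is therefore a nonzero multiple of $\omega$, and $\omega\in L_s$. Symmetrically $\omega\in L_{s'}$, which proves the claim.

A generic segment between two chambers stays in $\operatorname{int}\mathcal C$ and crosses the distinct hyperplanes one at a time. Chaining the claim along such a segment proves the lemma for every strategy that is optimal on a chamber.

Finally, let $s$ be optimal at any $y\in\operatorname{int}\mathcal C$, and let $w\in\mathcal E$ be annihilated by $L_{s_0}$. On $\mathcal C$, the function $V(n,\cdot)$ is the maximum of the value functionals of chamber strategies, and all of these equal $v_{s_0}(n,w)$ at $w$. For small $\tau$ of either sign,

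$$v_s(n,y)+\tau v_s(n,w)\le V(n,y+\tau w)=V(n,y)+\tau v_{s_0}(n,w).$$

Since $v_s(n,y)=V(n,y)$, we get $v_s(n,w)=v_{s_0}(n,w)$. This holds for all such $w$, so the difference lies in $L_{s_0}$. ∎

If $L_{s_0}=\{0\}$, then $s_0$ is optimal throughout $\mathcal C$ and has zero regret. Otherwise, choose a basis of $L_{s_0}$ among the functionals $r_{s_0}(I,a,\cdot)$ and collect it into a map $\mathbf r:\mathcal E\to\mathbb R^\rho$, with $1\le\rho\le D$. Lemma A gives vectors $\theta_{s,n}$ such that

$$v_s(n,y)=v_{s_0}(n,y)+\langle\theta_{s,n},\mathbf r(y)\rangle\qquad(s\in S,\ y\in\mathcal E). \tag{9}$$

The learner follows a perturbed leader (Kalai and Vempala, 2005). As in Dudík et al. (2017), the perturbation consists of fictitious opponent play. Here this keeps the queries inside $\mathcal C$, where unanimity applies.

**The learner.** Keep $P^{t-1}=\sum_{\tau<t}\mathbf r(y^\tau)$ and a list $b_1=y^0,b_2,\dots$ of elements of $\operatorname{conv}(\mathcal Y\cup\{0\})$. The list may grow between iterations. On iteration $t$:

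1. For each list entry, draw a fresh independent $\xi_j$ with density $q(x)=\frac2\lambda\sin^2(\pi x/\lambda)$ on $[0,\lambda]$.
2. Play $\mathrm{BR}(w)$ for some $w\in\operatorname{int}\mathcal C$ with $\mathbf r(w)=P^{t-1}+\sum_j\xi_j\mathbf r(b_j)$.

One valid choice is $w=\sum_{\tau<t}y^\tau+\sum_j\xi_jb_j$. Call iteration $t$ **$\Lambda$-covered** if the current list gives $\mathbf r(y^t)=\sum_jc_j\mathbf r(b_j)$ with $\|c\|_2\le\Lambda$.

**Lemma B.** *Suppose that the list never has more than $m$ entries and that at most $N$ iterations are not $\Lambda$-covered. With $\lambda=\sqrt{2\pi\Lambda T/m}$, every position satisfies*

$$\mathbb E\,\breve R^T(n)\le\Delta\big(\sqrt{2\pi\Lambda mT}+N\big).$$

**Proof.** We use a smoothed potential, as in Abernethy et al. (2014). Fix $n$, write $\theta_s=\theta_{s,n}$, and put $F(p)=\max_{s\in S}\langle\theta_s,p\rangle$. By (9),

$$\breve R^T(n)=F(P^T)-\sum_t\langle\theta_{s^t},\mathbf r(y^t)\rangle.$$

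Let $\Phi_t(p)=\mathbb E_\xi F\big(p+\sum_j\xi_j\mathbf r(b_j)\big)$, using the list of iteration $t$, and let $\Phi_0=F$.

Condition on the past and on $y^t$. For every real vector $\xi$, let $s(\xi)\in S$ attain the maximum in $F\big(P^{t-1}+\sum_j\xi_j\mathbf r(b_j)\big)$. Where $\xi$ has positive density, (9) lets us take $s(\xi)$ to be the learner's choice. By (1), the function $h(\xi)=\langle\theta_{s(\xi)},\mathbf r(y^t)\rangle$ takes values in an interval of length $\Delta$.

On a covered iteration, adding $\mathbf r(y^t)$ amounts to shifting $\xi$ by $c$. Evaluating both maxima at $s(\xi+c)$ gives

$$\Phi_t(P^t)-\Phi_t(P^{t-1})\le\mathbb E\,h(\xi+c).$$

The density $q$, extended by zero, is continuously differentiable, with $\int q'=0$ and $\int_0^\lambda(q')^2/q=4\pi^2/\lambda^2$. Let $Q$ be the product density. By Cauchy–Schwarz and independence, the total variation distance between $\xi$ and $\xi+c$ is at most

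$$\tfrac12\int|\langle c,\nabla Q\rangle|\le\pi\|c\|_2/\lambda.$$

The increment of $\Phi_t$ is thus at most $\mathbb E\,h(\xi)+\Delta\pi\Lambda/\lambda$. On any other iteration it is at most $F(\mathbf r(y^t))\le\mathbb E\,h(\xi)+\Delta$.

Since $\mathbb E\xi_j=\lambda/2$, introducing $b_j$ raises the potential by at most $\frac\lambda2\max_s\langle\theta_s,\mathbf r(b_j)\rangle$. At the end,

$$\Phi_T(P^T)\ge F(P^T)+\frac\lambda2\sum_j\min_s\langle\theta_s,\mathbf r(b_j)\rangle.$$

By (1), each maximum exceeds the corresponding minimum by at most $\Delta$. Telescope from $\Phi_0(0)=0$ and take expectations. The expected regret is at most $\Delta(\lambda m/2+\pi\Lambda T/\lambda+N)$, which is the stated bound. ∎

**Proof of Theorem 1.** We use a volumetric spanner (Hazan and Karnin, 2016), obtained by the exchange argument of Bhaskara et al. (2023). By exhaustive search, choose $2\rho-1$ pure reach vectors $b$, with repetition allowed, that maximize $\det M$ for $M=\sum_b\mathbf r(b)\mathbf r(b)^\top$. The maximum is positive.

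For a pure reach vector $y$, the least value of $\|c\|_2^2$ in a representation of $\mathbf r(y)$ is $\nu=\mathbf r(y)^\top M^{-1}\mathbf r(y)$. Adding $y$ gives a matrix $M'$ with $\det M'=(1+\nu)\det M$. The $2\rho$ numbers $\mathbf r(b)^\top M'^{-1}\mathbf r(b)$ sum to $\rho$, so one is at most $1/2$. Deleting that vector retains at least half the determinant. Maximality gives $\nu\le1$, and convexity extends this to all of $\mathcal Y$.

Take these vectors and $y^0$ as the list. Lemma B applies with $m=2D$, $\Lambda=1$ and $N=0$, and $\sqrt{4\pi}<4$.

To implement step 2, keep a nonnegative combination of at most $\rho$ past reach vectors whose image under $\mathbf r$ is $P^{t-1}$. When a new vector makes $\rho+1$, their images are linearly dependent. Move the weights along a dependence until one reaches zero, and discard that vector. Adding $\sum_j\xi_jb_j$ to the combination gives a valid $w$. Each reach vector is stored as its profile, so the memory is $O(D|\mathcal A|)$.

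For the converse, let unanimity fail at $\bar y\in\operatorname{conv}\mathcal Y$. No pure strategy of $\Gamma$ is optimal at $\bar y$. There is therefore $\gamma'>0$ with

$$\sum_n\big(V(n,\bar y)-v_s(n,\bar y)\big)\ge\gamma'$$

for all of them. By averaging, the same holds for behavioral strategies. Draw the $y^t$ independently with mean $\bar y$. Then $\mathbb E\,v_{s^t}(n,y^t)=\mathbb E\,v_{s^t}(n,\bar y)$, while convexity gives $\mathbb E\,V(n,\sum_ty^t)\ge TV(n,\bar y)$. Hence $\sum_n\mathbb E\,\breve R^T(n)\ge\gamma'T$. Divide by the number of positions. ∎

For Theorem 2, let $\mu$ be the distribution of the reach vector of a uniformly random pure opponent profile. The moment $\mathbb E_\mu[y(z)y(z')]$ is $\pi_c(z)\pi_c(z')$ times the probability that the profile agrees with both $X_{-i}(z)$ and $X_{-i}(z')$. Second moments of linear functionals can therefore be computed by two nested traversals, even after some actions have been fixed.

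In particular, the entries of the positive definite matrix $G=\mathbb E_\mu[\mathbf r\mathbf r^\top]$ are available on demand. Let $\psi=(\psi_1,\dots,\psi_\rho)$ be the Gram–Schmidt orthonormalization of the coordinates of $\mathbf r$ in $L^2(\mu)$.

**Lemma C.** *Every $y\in\mathcal Y$ satisfies $\|\psi(y)\|_2^2\le\kappa$.*

**Proof.** Identify each opponent action set with a cyclic group. As a function of the pure profile, $y(z)$ depends only on the information sets in $X_{-i}(z)$. It is thus a combination of $\prod_{(J,b)\in X_{-i}(z)}|A(J)|$ characters of the product group. Any linear functional $f$ of $y$ involves at most $\kappa$ characters. Cauchy–Schwarz and Parseval give $f(y)^2\le\kappa\,\mathbb E_\mu f^2$ for pure profiles, and convexity extends this to $\mathcal Y$. Apply this to $f=\langle e,\psi\rangle$ for each unit vector $e$. ∎

**Proof of Theorem 2.** (a) Choose $\rho$ pure reach vectors in turn. At each step, take a unit vector $e$ orthogonal to the $\psi$-images of the earlier choices. Since $\mathbb E_\mu\langle e,\psi\rangle^2=1$, the method of conditional expectations finds a pure reach vector $b$ with $\langle e,\psi(b)\rangle^2\ge1$. Start the list with $y^0$ and these vectors. Then $M=\sum_j\psi(b_j)\psi(b_j)^\top$ has determinant at least 1.

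Append $y^t$ whenever iteration $t$ is not 1-covered, that is, whenever $\psi(y^t)^\top M^{-1}\psi(y^t)>1$. Each addition more than doubles $\det M$. After $N$ additions, Lemma C and the arithmetic–geometric mean inequality give

$$2^N\le\det M\le\big((\rho+1+N)\kappa/\rho\big)^\rho.$$

With $x=N/\rho$, this implies $2^x\le(2+x)\kappa\le4\kappa\,2^{x/2}$, so $x\le2\log_2(4\kappa)$. The list therefore has at most $m=2D\log_2(8\kappa)$ entries, and $N\le\min(m,T)\le\sqrt{mT}$. Lemma B gives the bound, since $\sqrt2(\sqrt{2\pi}+1)<5$. Step 2 is implemented as in Theorem 1.

(b) Use the list consisting of $y^0$ and the $2\rho$ vectors

$$b_j^\pm=\tfrac12\,\mathbb E_\mu\big[(1\pm\psi_j(y)/\sqrt\kappa)\,y\big].$$

By Lemma C they lie in $\operatorname{conv}(\mathcal Y\cup\{0\})$. Since $\psi(b_j^+-b_j^-)=e_j/\sqrt\kappa$,

$$\mathbf r(y)=\sum_j\sqrt\kappa\,\psi_j(y)\big(\mathbf r(b_j^+)-\mathbf r(b_j^-)\big).$$

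Every iteration is therefore $\sqrt2\kappa$-covered. Lemma B with $m=3D$ gives the bound, since $(6\sqrt2\pi)^{1/2}<6$.

It remains to run this learner without storing the list. In exact arithmetic, conjugate gradients solves a positive definite system of order at most $D$ in at most $D$ steps. It uses $O(D)$ memory when the entries are available on demand. Such solves let us select the basis $\mathbf r$, by testing each candidate against the span of those already kept. They also give, one at a time, the vectors $\alpha_j$ with $\psi_j=\langle\alpha_j,\mathbf r\rangle$. Because

$$\mathbf r(b_j^\pm)=\tfrac12\big(\mathbb E_\mu\mathbf r\pm G\alpha_j/\sqrt\kappa\big),$$

we can accumulate the target $p=\mathbf r(w)$ of step 2 in $O(D)$ memory.

Now put $w'=\mathbb E_\mu[\langle G^{-1}p,\mathbf r(y)\rangle\,y]$. Its coordinates are available on demand and $\mathbf r(w')=p$, although $w'$ need not lie in $\mathcal C$. Let $s=\mathrm{BR}(w)$. By Lemma A and (2), each $r_s(I,a,\cdot)$ lies in $L_{s_0}$, so $r_s(I,a,w)=r_s(I,a,w')$. Hence $s(I)$ is the first maximizer of

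$$\sum_{\breve I\in\breve{\mathcal P}(I)}v_s(\breve I,a,w').$$

This expression depends on $s$ only at sets later than $I$ in the acyclic order. Start from any pure strategy and repeatedly replace every action by the corresponding first maximizer. After $|\mathcal I|$ passes the result is $s$. ∎

## Appendix B

This appendix proves Proposition 1 and Theorem 3. Let $\Gamma$ be skew well-formed, fix a profile of $\Gamma$, and let $\breve I,\breve I'\in\breve{\mathcal P}(I)$. We omit the subscripts on their constants. As Lanctot et al. (2012) observed, (ii) and (iii) give $y(z)=\ell\,y(\phi(z))$, and (iv) equates the player's continuation probabilities. Summing (i) with these weights gives

$$|v_s(\breve I,a,y)-k\ell\,v_s(\breve I',a,y)|\le\delta\,\pi_{-i}(\breve I). \tag{10}$$

**Proof of Proposition 1.** Define the height of $\breve I$ as the largest number of decisions that player $i$ can make from $\breve I$ onward. By (iv), merged sets have equal height. Height strictly decreases along a play, so $\Gamma$ is acyclic.

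When $\delta=0$, (10) is a linear identity and extends to $\operatorname{conv}\mathcal Y$. Given $y$, build a pure strategy $s$ in order of increasing height. If $s$ is optimal at all lower heights, then $V(\breve I,a,y)=v_s(\breve I,a,y)$ for $\breve I\in\breve{\mathcal P}(I)$. Choose $s(I)$ to be best at one member $\breve I'$. Since $k\ell\ge0$, (10) makes it best at every member. ∎

**Proof of Theorem 3.** For each $I$, fix a representative $I^\circ\in\breve{\mathcal P}(I)$. Choose $s^t(I)$ by regret matching on the counterfactual regrets at $I^\circ$ alone. Write $r^t(\breve I,a)=r_{s^t}(\breve I,a,y^t)$ and $c(\breve I)=k_{\breve I,I^\circ}\ell_{\breve I,I^\circ}$. By (10),

$$|r^t(\breve I,a)-c(\breve I)\,r^t(I^\circ,a)|\le2\delta\,\pi^t_{-i}(\breve I). \tag{11}$$

Let $x$ be a best pure strategy of $\breve\Gamma$ in hindsight. Let $c_I$ and $p_t(I)$ be the sums of $c(\breve I)$ and of $\pi^t_{-i}(\breve I)$ over the members of $\breve{\mathcal P}(I)$ that $x$ plays to reach. Then $p_t(I)$ is the probability of visiting $I$ when $x$ faces the $t$-th profile, so $p_t(I)\le1$ and $\sum_Ip_t(I)\le d$. By (1) and (11),

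$$c_I\,|r^t(I^\circ,a)|\le(\Delta+2\delta)\,p_t(I).$$

Using (3), (11), (4) and then Cauchy–Schwarz,

$$
\begin{aligned}
\breve R^T&\le\sum_Ic_I\max_a\sum_tr^t(I^\circ,a)+2d\delta T\\
&\le(\Delta+2\delta)\sum_I\Big(|A(I)|\sum_tp_t(I)\Big)^{1/2}+2d\delta T\\
&\le(\Delta+2\delta)\sqrt{d\,|\mathcal A_i|\,T}+2d\delta T.
\end{aligned}
$$

This proves (6).

Now suppose that every $k$ equals 1. For an opponent sequence $\chi$, let $Z(\breve I,a,\chi)$ be the group of terminal histories in which player $i$'s last move is $(\breve I,a)$ and $X_{-i}(z)=\chi$. For a nonempty group, let $\bar u(\breve I,a,\chi)$ be the mean of $u$ weighted by $\pi_c$.

By (iii) and (iv), $\phi$ maps $Z(\breve I,a,\chi)$ onto $Z(\breve I',a,\chi)$. By (ii), it preserves the normalized weights. Condition (i) then shows that the numbers $\bar u(\breve I,a,\chi)$, for $\breve I\in\breve{\mathcal P}(I)$, span an interval of length at most $\delta$. Define $\tilde u$ on all these groups to be the midpoint of that interval. On plays where player $i$ never moves, put $\tilde u=u$.

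Fix any strategy of player $i$ in $\breve\Gamma$ and any opponent profile in $\Gamma$. Within a group, the probabilities of terminal histories are proportional to $\pi_c$. The expected utilities under $u$ and $\tilde u$ therefore differ by at most $\delta/2$, and the average regrets differ by at most $\delta$.

On plays where player $i$ moves, $\tilde u(z)$ depends only on $X_{-i}(z)$ and the last pair of $X_i(z)$. Every bijection in Definition 1 preserves both, so the game with utility $\tilde u$ is well-formed for player $i$. Its utility range is at most $\Delta$. Run the preceding learner on $\tilde u$, recomputing each midpoint by traversals when it is needed. Bound (6) with zero skew, together with the difference of at most $\delta$, gives (7). ∎
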